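# Additive Noise as a Barrier: Stochastic Approximation on the Fischer–Burmeister Equation for Monotone Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang and Xu observed that the Fischer–Burmeister reformulation of a strongly monotone complementarity problem need not be monotone, and therefore set aside the Robbins–Monro method for it. Substituting a noisy sample into the Fischer–Burmeister function also introduces a bias. We determine what the method does when the underlying function is monotone and Lipschitz and the noise is additive, with finite positive variance in every coordinate. The bias acts as a barrier. With one sample per iteration and stepsizes $k^{-p}$, $2/3<p<1$, the iterates converge almost surely if the problem is strictly feasible and tend to infinity otherwise. The limit is feasible, and its complementarity gap is at most half the total variance. If the problem is strictly feasible and the sample is multiplied by $k^{-q}$, $0<q<1/4$, then for suitable $p$ the iterates are almost surely eventually strictly feasible, with gap $O(k^{-q})$. If the problem is also affine or strictly complementary, they converge to a centre of the solution set that is weighted by the noise.

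**Keywords:** Stochastic complementarity problems, stochastic approximation, Fischer–Burmeister function, central path, analytic centre.

## 1 Introduction

Let $\xi$ be a random variate and let $F(x)=\mathbb E[f(x,\xi)]$, where $f(\cdot,\xi):\mathbb R^n_+\to\mathbb R^n$. The stochastic nonlinear complementarity problem (SNCP) asks for $x$ such that

$$0\le x\perp F(x)\ge 0, \tag{1.1}$$

when only samples of $f$ can be observed. In terms of the Fischer–Burmeister function [4]

$$\phi(u,v)=\sqrt{u^2+v^2}-u-v,$$

problem (1.1) is the system $\phi(x_i,F_i(x))=0$, $i=1,\dots,n$. The most direct stochastic approximation (SA) scheme [17] for this system is

$$x_i^{k+1}=x_i^k+a_k\,\phi\big(x_i^k,\ \gamma_k f_i(x^k,\xi^k)\big),\qquad i=1,\dots,n. \tag{1.2}$$

Here $x^1>0$ is given, the $\xi^k$ are independent copies of $\xi$, and $a_k\in(0,1]$ is the stepsize. The factor $\gamma_k>0$ is available because scaling $F$ does not change (1.1). The plain Robbins–Monro scheme has $\gamma_k\equiv1$. The iterates stay positive without any projection.

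Jiang and Xu [9, Example 5.1] show that the reformulated system can fail to be monotone even if $F$ is strongly monotone, and so they do not pursue a Robbins–Monro scheme for it. They analyze another direction, under a condition that implies strict monotonicity, and assume that this direction is sampled without bias. Inserting a sample into a nonlinear function, as in (1.2), generally violates such an assumption.

We ask where the biased, nonmonotone scheme (1.2) actually goes. Suppose that $F$ is monotone and Lipschitz. In (a) and (b) below, suppose also that $f(x,\xi)-F(x)$ does not depend on $x$ and has coordinate variances $\sigma_i^2\in(0,\infty)$.

(a) Let $\gamma_k\equiv1$ and $a_k=k^{-p}$ with $2/3<p<1$. If (1.1) is strictly feasible, then $x^k$ converges almost surely to a deterministic point $\bar x$ with $F(\bar x)>0$ and $\bar x_iF_i(\bar x)\le\sigma_i^2/2$. Otherwise $\|x^k\|\to\infty$ almost surely (Theorem 4.1).

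(b) Let (1.1) be strictly feasible and let $\gamma_k=k^{-q}$ with $0<q<1/4$. For an explicit range of $p$, the scheme behaves as an interior-point method. Almost surely $F(x^k)>0$ for all large $k$, the gap $(x^k)^TF(x^k)$ is $O(k^{-q})$, and every accumulation point is a maximally complementary solution. If $F$ is affine or the problem is strictly complementary, the whole sequence converges to a weighted centre of the solution set, which we identify (Theorem 5.1).

(c) Replacing $\phi$ by the natural residual can destroy convergence (Example 4.1), and additivity cannot be dropped from (a) (Example 4.2). For strictly feasible problems with arbitrary noise of bounded variance, slowly growing batches give convergence to the solution set (Theorem 5.2).

Convergence of the last iterate for merely monotone stochastic problems has been obtained by adding a Tikhonov term [12], by extragradient steps with growing batches [8], and by perturbation or anchoring [11, 22]. To our knowledge, the best anytime rate for constrained problems with one sample per iteration is that of Kim and Alacaoglu [11]. They bound the expected natural residual, and the expected gap restricted to a compact set, by $O(k^{-1/4})$. Their assumptions are weaker than ours. In our setting, result (b) reaches every exponent below $1/4$, holds almost surely, and controls the *unrestricted* gap $\sup_{y\ge0}F(x^k)^T(x^k-y)$. This gap is infinite as soon as one component of $F(x^k)$ is negative, so no residual bound controls it. Scheme (1.2) achieves this without the explicit barrier used in stochastic interior-point methods such as [2].

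The closest work on nonlinear updates with noisy arguments treats the bias as an error. Zhang and Stella [21] show that the Brown–von Neumann–Nash dynamics with noisy payoffs reach a neighbourhood of equilibrium whose size depends on the noise. Liu, Chen, Xiong and Xia [13] study the bias caused by sampled constraints in augmented primal–dual dynamics and obtain convergence with a tracking recursion. Liu and Hu [14] use the Fischer–Burmeister residual to drive the multipliers of a deterministic primal–dual flow.

Several of our ideas have antecedents.

- Smoothing a complementarity function, by convolution or by a parameter, is known to produce paths of interior-point type [1, 10].
- Hofbauer and Sandholm [6] show that random payoff disturbances lead to convergent perturbed best response dynamics in monotone population games.
- Our Lyapunov function is a generalized gap function in the sense of [5, 20], built as in the theory of stable games [7].
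- Our identification of the limit adapts classical arguments for the central path [15, 16].
- Comparison with a noise-free sequence is used in [11, 19]. There the mean iteration is a contraction. Ours need not be, so we steer the comparison sequence by feedback.

Section 2 collects properties of the expected Fischer–Burmeister function. Section 3 studies the mean scheme under perturbations. Sections 4 and 5 contain the convergence theorems, Section 6 gives two applications, and Section 7 concludes.

## 2 Definitions and preliminaries

Vector inequalities are componentwise and $\|\cdot\|$ is the Euclidean norm. The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on $k$, but in pathwise arguments they may depend on the sample path.

**Definition 2.1** *Problem (1.1) is* strictly feasible *if $F(\hat x)>0$ for some $\hat x\ge0$. Let $S$ be its solution set, and put*

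$$\mathcal B=\{i: z_i>0\text{ for some }z\in S\},\qquad \mathcal N=\{i:F_i(z)>0\text{ for some }z\in S\}.$$

*The set $S^\circ$ of* maximally complementary *solutions consists of those $z\in S$ with $z_i>0$ for all $i\in\mathcal B$ and $F_i(z)>0$ for all $i\in\mathcal N$. The problem is* strictly complementary *if $\mathcal B\cup\mathcal N=\{1,\dots,n\}$.*

If $F$ is monotone and $z,z'\in S$, then $0\le(z-z')^T(F(z)-F(z'))=-z^TF(z')-z'^TF(z)$. Hence

$$z^TF(z')=0\qquad\text{for all }z,z'\in S, \tag{2.1}$$

and $\mathcal B\cap\mathcal N=\emptyset$. For continuous monotone $F$, strict feasibility is equivalent to $S$ being nonempty and bounded [3].

**Definition 2.2** *Let $\omega$ be a real random variable with mean zero and variance $\sigma^2<\infty$. For $u\ge0$ and $v\in\mathbb R$, put*

$$g(u,v)=-\mathbb E\,\phi(u,v+\omega),\qquad \kappa=\tfrac12\inf_{t\in\mathbb R}\mathbb E\min\{1,(t+\omega)^2\}.$$

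If $\sigma>0$ then $\kappa>0$, because the last expectation is continuous and positive in $t$ and tends to $1$ as $|t|\to\infty$. Subscripts $u$ and $v$ will denote partial derivatives. The next two propositions are proved in the appendix.

**Proposition 2.1** *The function $g$ is continuous, and $v-\mathbb E|v+\omega|\le g(u,v)\le\min(u,v)$. Moreover:*

*(a) For $u>0$, $g$ is continuously differentiable and*

$$0\le g_u\le1,\qquad 0<g_v\le2,\qquad g_u+g_v\ge\tfrac12,\qquad (1-g_v)^2\le2g_u .$$

*(b) For $u>0$ and $\tau^2\ge v^2+\sigma^2$,*

$$\frac{\kappa}{1+u^2}\le g_u\le\frac{\tau^2}{u^2+\tau^2},\qquad g_v\ge\frac{u^2}{2(u^2+\tau^2)}.$$

*(c) If $\sigma>0$, the zero set of $g$ is $\{(\alpha(v),v):v>0\}$ for a continuous nonincreasing function $\alpha\ge0$. On this set*

$$v\ge\frac{\kappa}{1+u},\qquad uv\le\frac{\sigma^2}{2},\qquad uv\to\frac{\sigma^2}{2}\ \text{ as }u\to\infty .$$

*(d) For $u>0$ and $v\in\mathbb R$ there is $t\le u$ with $|t|\le2|g(u,v)|$ and $g(u-t,v-t)=0$.*

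Part (c) describes the barrier. Noise replaces the complementarity condition by a curve that is asymptotic to the central path equation $uv=\sigma^2/2$.

For $u>0$, the function $g(u,\cdot)$ increases strictly from $-\infty$ to $u$. It therefore has a unique zero $\beta(u)\ge0$, and $\beta$ is continuously differentiable by the implicit function theorem. Define

$$w(u,v)=\int_{\beta(u)}^v g(u,t)\,dt\ \ge0,\qquad\text{so that}\quad w_v=g,\quad w_u=\int_{\beta(u)}^v g_u(u,t)\,dt .$$

**Proposition 2.2** *Let $u>0$, $v\in\mathbb R$ and $\lambda\ge1$.*

*(a) $\frac14g(u,v)^2\le w(u,v)\le|v-\beta(u)|\,|g(u,v)|$.*

*(b) $u\,(v-g(u,v))\le2(w(u,v)+\sigma^2)$.*

*(c) $w(\lambda u,v)+\sigma^2\le\lambda\,(w(u,v)+\sigma^2)$.*

*(d) $\sqrt{w(\lambda u,v)}\le\sqrt{w(u,v)}+(1+v^2+\sigma^2)(\lambda-1)/\sqrt{1+u^2}$.*

*(e) Let $0<a\le\frac12$, $r\in\mathbb R$ and $\hat u=u-a\,g(u,v+r)$. Then $\hat u\ge u/2$ and*

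$$w(\hat u,v)\le(1-am)\,w(u,v)+26\,a r^2,\qquad\text{where } m=\frac{\kappa}{8(1+\max(u,\hat u)^2)}.$$

We use the following lemma for both random and deterministic sequences.

**Lemma 2.1** ([18]) *Let $Y_k,b_k,e_k,e_k'$ be nonnegative random variables adapted to a filtration $\{\mathcal F_k\}$. Suppose that $\sum_k(e_k+e'_k)<\infty$ and $\mathbb E[Y_{k+1}|\mathcal F_k]\le(1+e_k)Y_k-b_k+e_k'$ almost surely. Then, almost surely, $Y_k$ has a finite limit and $\sum_kb_k<\infty$.*

## 3 The Mean Scheme under Perturbations

Our results for a single sample use the following conditions.

**Assumption 3.1** *(a) $F$ is monotone and Lipschitz with modulus $L$ on $\mathbb R^n_+$. (b) $f(x,\xi)=F(x)+\omega(\xi)$, where $\mathbb E\omega=0$ and $\sigma_i^2=\mathbb E\omega_i^2\in(0,\infty)$ for all $i$. (c) $a_k=k^{-p}$ and $\gamma_k=k^{-q}$, where*

$$q\ge0,\qquad p>\tfrac12,\qquad p+2q<1,\qquad 3p+4q>2 .$$

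Part (a) requires neither differentiability nor strict monotonicity. In part (b), the coordinates of $\omega$ may be dependent, discrete or asymmetric, and the scheme does not use their distribution. Part (c) can be met for every $q\in[0,\frac14)$, and for $q=0$ it reads $\frac23<p<1$. It implies

$$\sum_k a_k^2<\infty,\qquad \sum_k a_k^{3/2}\gamma_k^2<\infty,\qquad a_k=o(\gamma_k^2),\qquad \frac1k=o(a_k\gamma_k^2). \tag{3.1}$$

Let $g_i,w_i,\alpha_i,\kappa_i$ be the objects of Section 2 for $\omega_i$, and put $\bar\sigma^2=\sum_i\sigma_i^2$. For vectors $u,v$, write $g(u,v)=(g_i(u_i,v_i))_{i=1}^n$. Since $\phi$ is positively homogeneous, the conditional mean of a step of (1.2) is $-a_k\gamma_k\,g(x^k/\gamma_k,F(x^k))$. In this section we study the deterministic recursion

$$z^{k+1}=z^k-a_k\gamma_kd^k,\qquad d^k=g\big(z^k/\gamma_k,\ F(z^k)+r^k\big),\qquad k\ge k_0, \tag{3.2}$$

where $z^{k_0}>0$, $0<a_k\le\frac12$, and $\gamma_k\in(0,1]$ is nonincreasing. The perturbation $r^k$ enters only the second argument of $g$. By Proposition 2.2(e), all $z^k$ are positive. Put

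$$u^k=z^k/\gamma_k,\qquad \hat u^k=u^k-a_kd^k=z^{k+1}/\gamma_k,\qquad v^k=F(z^k),$$

$$w_{ik}=w_i(u^k_i,v_i^k),\quad w^+_{ik}=w_i(\hat u_i^k,v_i^{k+1}),\quad W_k=\sum_iw_{ik},\quad W_k^+=\sum_iw^+_{ik},$$

and let $m_{ik}=\kappa_i/[8(1+\max(u_i^k,\hat u_i^k)^2)]$.

The next lemma and Proposition 3.1 use only part (a) of Assumption 3.1. In particular, they allow $\sigma_i=0$.

**Lemma 3.1** *Under Assumption 3.1(a), we have $\|d^k\|\le2\sqrt{W_k}+2\|r^k\|$ and*

$$W_k^+\le\sum_iw_i(\hat u_i^k,v_i^k)+Ca_k\gamma_k\big(a_kW_k+\|r^k\|\sqrt{W_k}+\|r^k\|^2\big), \tag{3.3}$$

$$W_k^+\le\sum_i(1-a_km_{ik})w_{ik}+Ca_k\big(a_k\gamma_kW_k+\gamma_k\|r^k\|\sqrt{W_k}+\|r^k\|^2\big). \tag{3.4}$$

**Proof.** The bound on $d^k$ follows from Propositions 2.1(a) and 2.2(a). Let $h=v^{k+1}-v^k$. Then $\|h\|\le La_k\gamma_k\|d^k\|$, and monotonicity gives $h^Td^k\le0$. Since $w_v=g$ and $g_v\le2$,

$$W_k^+-\sum_iw_i(\hat u_i^k,v_i^k)\le h^Tg(\hat u^k,v^k)+\|h\|^2 .$$

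Also $\|g(\hat u^k,v^k)-d^k\|\le a_k\|d^k\|+2\|r^k\|$. The right-hand side is therefore at most

$$La_k\gamma_k\|d^k\|\big(a_k\|d^k\|+2\|r^k\|\big)+L^2a_k^2\gamma_k^2\|d^k\|^2,$$

which gives (3.3). Proposition 2.2(e) then gives (3.4). ■

**Proposition 3.1** *Let Assumption 3.1(a) hold, and suppose that*

$$\sum_k\varepsilon_k<\infty,\qquad\text{where }\ \varepsilon_k=a_k\gamma_k\big(a_k+\|r^k\|+\|r^k\|^2\big). \tag{3.5}$$

*(a) The sequence $V_k=\gamma_k(W_k+\bar\sigma^2)$ converges, and $\sum_ka_k\gamma_k\sum_im_{ik}w_{ik}<\infty$.*

*(b) If (1.1) is strictly feasible, then $\{z^k\}$ is bounded.*

**Proof.** (a) Proposition 2.2(c) with $\lambda=\gamma_k/\gamma_{k+1}$ gives $V_{k+1}\le\gamma_k(W_k^++\bar\sigma^2)$. By (3.4) and $\gamma_k\sqrt{W_k}\le1+V_k$,

$$V_{k+1}\le V_k-a_k\gamma_k\sum_im_{ik}w_{ik}+C\varepsilon_k(1+V_k).$$

Now apply Lemma 2.1.

(b) Let $\hat x\ge0$ satisfy $F(\hat x)>0$. Put $\eta=v^k+r^k-d^k$, which is nonnegative because $g(u,v)\le v$. Since $|1-g_v|\le1$, Proposition 2.2(b) yields

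$$(z^k)^T\eta\le\gamma_k\sum_iu_i^k\big(v_i^k-g_i(u^k_i,v^k_i)\big)+\|z^k\|\|r^k\|\le2V_k+\|z^k\|\|r^k\| .$$

Using monotonicity, $\hat x^T\eta\ge0$, $z^k\ge0$ and part (a), we obtain

$$\begin{aligned}(z^k-\hat x)^Td^k&\ge(z^k-\hat x)^TF(\hat x)-\|z^k-\hat x\|\|r^k\|-(z^k)^T\eta\\&\ge c\|z^k\|-C-C(1+\|z^k\|)\|r^k\| .\end{aligned}$$

Lemma 3.1 and part (a) also give $a_k^2\gamma_k^2\|d^k\|^2\le C\varepsilon_k$. Hence $Q_k=1+\|z^k-\hat x\|^2$ satisfies

$$Q_{k+1}\le(1+C\varepsilon_k)Q_k-2a_k\gamma_k(c\|z^k\|-C).$$

If $\|z^k\|\ge C/c$, then $Q_{k+1}\le(1+C\varepsilon_k)Q_k$. Otherwise $Q_{k+1}$ is bounded by a constant. Since $\prod_k(1+C\varepsilon_k)<\infty$, the sequence $Q_k$ is bounded. ■

When the noise is nondegenerate, the numbers $m_{ik}$ are positive and provide damping.

**Proposition 3.2** *Let Assumption 3.1 hold. If $\{z^k\}$ is bounded and $\|r^k\|=o(\gamma_k^2)$, then $W_k=o(\gamma_k^2)$. Consequently $\|g(z^k/\gamma_k,F(z^k))\|=o(\gamma_k)$.*

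**Proof.** The sequences $v^k$ and $r^k$ are bounded, and so is $d^k$ by Proposition 2.1. Thus $\hat u_i^k\le u_i^k+C$, and there are $c_1,c_2>0$ with

$$m_{ik}\ge\mu_{ik}:=\frac{c_1}{1+(u_i^k)^2}\ge c_2\gamma_k^2 .$$

By $a_k=o(\gamma_k)$ and Young's inequality, the last term of (3.4) is at most $\frac12c_2a_k\gamma_k^2W_k+Ca_k\|r^k\|^2$ for large $k$. Therefore

$$W_k^+\le\sum_i\big(1-\tfrac12a_k\mu_{ik}\big)w_{ik}+Ca_k\|r^k\|^2. \tag{3.6}$$

We have $u^k=\lambda\hat u^{k-1}$ with $\lambda=\gamma_{k-1}/\gamma_k=1+O(1/k)$. So Proposition 2.2(d) gives

$$\sqrt{w_{ik}}\le\sqrt{w^+_{i,k-1}}+C\sqrt{\mu_{ik}}/k .$$

Squaring and using Young's inequality,

$$w_{ik}\le\big(1+\tfrac14a_k\mu_{ik}\big)w^+_{i,k-1}+\frac{C}{k^2a_k}. \tag{3.7}$$

Both $a_k\|r^k\|^2$ and, by (3.1), $1/(k^2a_k)$ are $o(a_k\gamma_k^4)$. Substituting (3.7) into (3.6) gives

$$W_k^+\le\big(1-\tfrac14c_2a_k\gamma_k^2\big)W_{k-1}^++o(a_k\gamma_k^4).$$

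Put $Z_k=W_k^+/\gamma_k^2$. By (3.1), $Z_k\le(1-\frac18c_2a_k\gamma_k^2)Z_{k-1}+o(a_k\gamma_k^2)$ for large $k$, and $\sum_ka_k\gamma_k^2=\infty$. Hence $Z_k\to0$, and (3.7) gives $W_k=o(\gamma_k^2)$. The last assertion follows from Proposition 2.2(a). ■

## 4 Stochastic Approximation Based on a Single Sample

We first show that the random iterates stay close to a solution of (3.2). The comparison sequence is used only in the analysis.

**Lemma 4.1** *Let Assumption 3.1 hold, let $\{x^k\}$ be generated by (1.2), and put $K=4L^2+2$. For a sufficiently large deterministic $k_0$, define $\{z^k\}$ by (3.2) with*

$$z^{k_0}=x^{k_0},\qquad r^k=-K\gamma_k(x^k-z^k).$$

*Then, almost surely, $\|x^k-z^k\|=o(\gamma_k)$, $\|r^k\|=o(\gamma_k^2)$, and (3.5) holds.*

**Proof.** Let $\mathcal F_k$ be generated by $\xi^1,\dots,\xi^{k-1}$. Scheme (1.2) can be written as

$$x^{k+1}=x^k-a_k\gamma_k\big[g(x^k/\gamma_k,F(x^k))+\zeta^k\big],\qquad \mathbb E[\zeta^k|\mathcal F_k]=0 .$$

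Since $\phi$ is 2-Lipschitz in its second argument, $\mathbb E[\|\zeta^k\|^2|\mathcal F_k]\le4\bar\sigma^2$.

Put $\Delta^k=x^k-z^k$ and $h=F(x^k)-F(z^k)$, and drop the index $k$ where convenient. The mean value theorem gives

$$\Delta^{k+1}=\Delta-aD-a\gamma\zeta,\qquad D_i=\theta_i\Delta_i+\gamma\theta_i'(h_i+K\gamma\Delta_i),$$

where $(\theta_i,\theta_i')$ is the gradient of $g_i$ at a point with positive first coordinate. We claim that for large $k$

$$\Delta^TD\ge\tfrac14\gamma^2\|\Delta\|^2. \tag{4.1}$$

If $q=0$, then $\gamma=1$ and $\theta_i'\Delta_ih_i\ge-\frac K2\theta_i'\Delta_i^2-h_i^2/K$. By Proposition 2.1(a),

$$\Delta^TD\ge\sum_i\big(\theta_i+\tfrac K2\theta_i'\big)\Delta_i^2-\frac{L^2}K\|\Delta\|^2\ge\big(\tfrac12-\tfrac14\big)\|\Delta\|^2 .$$

If $q>0$, take $k$ so large that $K\gamma^2\le\frac12$. Monotonicity gives $\Delta^Th\ge0$, and $(1-\theta_i')^2\le2\theta_i$ gives

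$$\gamma(\theta_i'-1)\Delta_ih_i\ge-\tfrac12\theta_i\Delta_i^2-\gamma^2h_i^2 .$$

Therefore

$$\Delta^TD\ge\sum_i\big(\tfrac12\theta_i+K\gamma^2\theta_i'\big)\Delta_i^2-\gamma^2L^2\|\Delta\|^2\ge\big(\tfrac K2-L^2\big)\gamma^2\|\Delta\|^2 .$$

This proves (4.1).

We have $\|D\|\le(1+2L+2K)\|\Delta\|$ and $a_k=o(\gamma_k^2)$. Hence, for $k_0$ large and $k\ge k_0$,

$$\mathbb E[\|\Delta^{k+1}\|^2|\mathcal F_k]\le\big(1-\tfrac14a_k\gamma_k^2\big)\|\Delta^k\|^2+4\bar\sigma^2a_k^2\gamma_k^2. \tag{4.2}$$

By (3.1), we may also assume that $a_{k+1}\ge a_k(1-\frac18a_k\gamma_k^2)$. Induction in (4.2) then gives $\mathbb E\|\Delta^k\|^2\le32\bar\sigma^2a_k$, so that

$$\mathbb E\sum_ka_k\gamma_k\|r^k\|\le C\sum_ka_k^{3/2}\gamma_k^2<\infty. \tag{4.3}$$

Finally, let $Y_k=\|\Delta^k\|^2/\gamma_k^2$. For $k_0$ large, (4.2) and (3.1) imply

$$\mathbb E[Y_{k+1}|\mathcal F_k]\le\big(1-\tfrac18a_k\gamma_k^2\big)Y_k+8\bar\sigma^2a_k^2 .$$

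By Lemma 2.1, almost surely $Y_k$ converges and $\sum_ka_k\gamma_k^2Y_k<\infty$. Thus $Y_k\to0$, which gives the first two assertions. Condition (3.5) follows from (4.3), $r^k\to0$ and $\sum_ka_k^2<\infty$. ■

**Theorem 4.1** *Let Assumption 3.1 hold with $q=0$, and let $\{x^k\}$ be generated by (1.2).*

*(a) If (1.1) is strictly feasible, then the system $\mathbb E\,\phi(x_i,f_i(x,\xi))=0$, $i=1,\dots,n$, has exactly one solution $\bar x\ge0$, and $x^k\to\bar x$ almost surely. Moreover,*

$$F_i(\bar x)>0,\qquad \bar x_iF_i(\bar x)\le\tfrac12\sigma_i^2,\qquad i=1,\dots,n .$$

*(b) If (1.1) is not strictly feasible, then $\|x^k\|\to\infty$ almost surely.*

**Proof.** By Proposition 2.1(c), any solution $x\ge0$ of the system satisfies the stated inequalities, and $x_i=\alpha_i(F_i(x))$.

Let $x$ and $x'$ be two solutions. Each product $(x_i-x_i')(F_i(x)-F_i(x'))$ is nonpositive because $\alpha_i$ is nonincreasing. Their sum is nonnegative, so all of them vanish. Since $F_i(x)=F_i(x')$ implies $x_i=x_i'$, we get $x=x'$.

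Now fix a sample path on which the conclusions of Lemma 4.1 hold. It suffices to prove the assertions for $z^k$.

(a) By Propositions 3.1(b) and 3.2, $\{z^k\}$ is bounded and $g(z^k,F(z^k))\to0$. Every accumulation point therefore solves the system. This gives both existence and convergence.

(b) By Proposition 3.1(a) and Lemma 3.1, $\|z^{k+1}-z^k\|\le Ca_k$. Suppose that $\|z^k\|\le R$ infinitely often, and let $I=\{k:\|z^k\|\le R+1\}$.

We have $\sum_{k\in I}a_k=\infty$. This is clear if $I$ contains all large $k$. Otherwise there are infinitely many disjoint passages from $\|z\|\le R$ to $\|z\|>R+1$, and each contributes at least $1/C$ to the sum.

The numbers $m_{ik}$ are bounded away from zero for $k\in I$. So Proposition 3.1(a) gives a subsequence in $I$ along which $W_k\to0$. An accumulation point $z$ of this subsequence satisfies $g(z,F(z))=0$ by Proposition 2.2(a). Then $F(z)>0$, contrary to the hypothesis. ■

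**Remark 4.1** Applying the theorem to $\gamma f$ with a constant $\gamma>0$ gives a feasible limit with gap at most $\gamma\bar\sigma^2/2$. The bound does not involve $L$ or any condition number.

The next example shows that the choice of complementarity function matters.

**Example 4.1** Let $F(x)=(x_2-R,\ R-x_1)$ with $R\ge2$, and let each $\omega_i$ equal $\pm1$ with equal probability. The problem is monotone and strictly feasible, and its only solution is $x^*=(R,R)$. Keep Assumption 3.1(c), but replace $\phi(u,v)$ in (1.2) by $-\min(u,v)$.

While $e^k=x^k-x^*$ has norm at most $R/4$, the scheme reads

$$e^{k+1}=(I-a_k\gamma_kJ)e^k-a_k\gamma_k\omega(\xi^k),$$

where $J$ is a rotation through a right angle. This linear recursion has the solution $e^k=T_k(e^1+M_k)$. Here $T_k$ is a rotation multiplied by a factor between $1$ and $P=\prod_j(1+a_j^2)^{1/2}$, and $M_k$ is a martingale with $\mathbb E\|M_k\|^2\le2\sum_ja_j^2$.

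Take $\|e^1\|=R/(8P)$. By Doob's inequality, $\sup_k\|M_k\|\le R/(16P)$ with probability $1-O(R^{-2})$. On this event $R/(16P)\le\|e^k\|\le R/4$ for all $k$. Since $M_k$ converges and the angle of $T_k$ diverges with increments tending to zero, the iterates circle $x^*$ forever.

The assumption on the noise also matters.

**Example 4.2** Let $n=1$, $q=0$ and $f(x,\xi)=(1+2\xi)x$, where $\xi=\pm1$ with equal probability. Then $F(x)=x$ is strongly monotone. Scheme (1.2) becomes $x^{k+1}=(1+a_k\eta_k)x^k$, where $\eta_k$ equals $\sqrt{10}-4$ or $\sqrt2$ with equal probability. Since $\mathbb E\eta_k>0$, $\sum_ka_k=\infty$ and $\sum_ka_k^2<\infty$, we have $\log x^k\to\infty$ almost surely.

## 5 Stochastic Approximation Based on Scaled or Averaged Samples

We now let $\gamma_k\to0$, so that the barrier is gradually removed. To describe the limit, define

$$\Theta(z)=\sum_{i\in\mathcal B}\frac{\sigma_i^2}{2}\log z_i+\sum_{i\in\mathcal N}\int_1^{F_i(z)}\alpha_i(t)\,dt,\qquad z\in S^\circ .$$

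By Proposition 2.1(c), $\alpha_i(t)\sim\sigma_i^2/(2t)$ as $t\downarrow0$. If $\alpha_i(t)$ were exactly $\sigma_i^2/(2t)$, the maximizer of $\Theta$ would be the classical analytic centre with weights $\sigma_i^2$. When $\mathcal N=\emptyset$, the function $\Theta$ depends on the noise only through its variances.

**Theorem 5.1** *Let Assumption 3.1 hold with $q>0$, let (1.1) be strictly feasible, and let $\{x^k\}$ be generated by (1.2). Then the following hold almost surely.*

*(a) The sequence $\{x^k\}$ is bounded, and for every $i$*

$$\liminf_{k\to\infty}k^qF_i(x^k)>0,\qquad \limsup_{k\to\infty}k^qx_i^kF_i(x^k)\le\tfrac12\sigma_i^2 .$$

*In particular, $F(x^k)>0$ for all large $k$, and $(x^k)^TF(x^k)\le(\frac12\bar\sigma^2+o(1))k^{-q}$.*

*(b) Every accumulation point lies in $S^\circ$, and $k^qx_i^kF_i(x^k)\to\frac12\sigma_i^2$ for $i\in\mathcal B$.*

*(c) If $F$ is affine or (1.1) is strictly complementary, then $\Theta$ has a unique maximizer over $S^\circ$, and $x^k$ converges to it.*

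**Proof.** Fix a sample path on which the conclusions of Lemma 4.1 hold. By Propositions 3.1(b) and 3.2, $\{z^k\}$ is bounded and $g(z^k/\gamma_k,F(z^k))=o(\gamma_k)$. Apply Proposition 2.1(d) in each coordinate and use $x^k-z^k=o(\gamma_k)$. This gives bounded sequences $y^k\ge0$ and $s^k$ with

$$y^k=x^k+o(\gamma_k),\qquad s^k=F(x^k)+o(\gamma_k),\qquad g(y^k/\gamma_k,s^k)=0. \tag{5.1}$$

By Proposition 2.1(c),

$$y_i^k=\gamma_k\alpha_i(s_i^k),\qquad s_i^k\ge\frac{\kappa_i\gamma_k}{\gamma_k+y_i^k},\qquad y_i^ks_i^k\le\tfrac12\sigma_i^2\gamma_k. \tag{5.2}$$

Part (a) follows from (5.1) and (5.2). It implies that accumulation points exist and lie in $S$.

(b) Let $z\in S$. By monotonicity, $z^TF(x^k)+(x^k)^TF(z)\le(x^k)^TF(x^k)$. Hence

$$z^Ts^k+(y^k)^TF(z)\le C\gamma_k,$$

and every term on the left is nonnegative.

For $i\in\mathcal B$, choose $z$ with $z_i>0$. Then $s_i^k\le C\gamma_k$, and (5.2) gives $\liminf_k y_i^k>0$. For $i\in\mathcal N$, choose $z$ with $F_i(z)>0$. Then $y_i^k\le C\gamma_k$, and (5.2) gives $\liminf_ks_i^k>0$. So all accumulation points lie in $S^\circ$. For $i\in\mathcal B$ we have $y_i^k/\gamma_k\to\infty$, and the stated limit follows from Proposition 2.1(c) and (5.1).

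(c) Suppose that $x^k\to x^*$ along a subsequence. By part (b), (5.1), (5.2) and the continuity of $\alpha_i$, along this subsequence

$$\frac{F_i(x^k)}{\gamma_k}\to\frac{\sigma_i^2}{2x_i^*}\quad(i\in\mathcal B),\qquad \frac{x_i^k}{\gamma_k}\to\alpha_i(F_i(x^*))\quad(i\in\mathcal N). \tag{5.3}$$

We claim that for every $z\in S$

$$\sum_{i\in\mathcal B}\frac{\sigma_i^2}{2x_i^*}(z_i-x_i^*)+\sum_{i\in\mathcal N}\alpha_i(F_i(x^*))\big(F_i(z)-F_i(x^*)\big)\le0. \tag{5.4}$$

Suppose first that the problem is strictly complementary. Then monotonicity reads

$$\sum_{i\in\mathcal B}(z_i-x_i^k)F_i(x^k)+\sum_{i\in\mathcal N}x_i^k\big(F_i(z)-F_i(x^k)\big)\le0 .$$

Dividing by $\gamma_k$ and using (5.3) gives (5.4).

Suppose next that $F(x)=Ax+b$, and put $e=z-x^*$. By (2.1), $e^TAe=0$. Since $A+A^T$ is positive semidefinite, $(A+A^T)e=0$. So $e^TF(x)+x^TAe$ does not depend on $x$, and by (2.1) it vanishes at $x^*$. The vector $e$ is supported on $\mathcal B$, and $Ae=F(z)-F(x^*)$ is supported on $\mathcal N$. Thus

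$$\sum_{i\in\mathcal B}(z_i-x_i^*)F_i(x^k)+\sum_{i\in\mathcal N}x_i^k\big(F_i(z)-F_i(x^*)\big)=0,$$

and (5.4) again follows from (5.3).

The logarithm is strictly concave and each $\alpha_i$ is nonincreasing. So for $z\in S^\circ$, the difference $\Theta(z)-\Theta(x^*)$ is at most the left-hand side of (5.4). It is strictly smaller unless $z_i=x_i^*$ for all $i\in\mathcal B$, that is, unless $z=x^*$. Hence $x^*$ is the unique maximizer of $\Theta$. This holds for every accumulation point of the bounded sequence $\{x^k\}$, so the sequence converges. ■

**Remark 5.1** Part (b) shows that the constant $\frac12$ in part (a) is exact whenever $\mathcal B\neq\emptyset$. Under strict complementarity, its proof also shows that the natural residual $\|\min(x^k,F(x^k))\|$ is $O(k^{-q})$ almost surely.

If the noise depends on $x$, the bias need not act as a barrier, as Example 4.2 shows. It can then be reduced by averaging. The next theorem shows that the loss of monotonicity found in [9] is still no obstacle.

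**Theorem 5.2** *Let Assumption 3.1(a) hold, let (1.1) be strictly feasible, and suppose that $\sup_{x\ge0}\mathbb E\|f(x,\xi)-F(x)\|^2<\infty$. In (1.2), take $\gamma_k\equiv1$ and replace $f(x^k,\xi^k)$ by the mean of $N_k$ fresh independent samples at $x^k$. If $a_k\in(0,1]$ and*

$$\sum_ka_k=\infty,\qquad\sum_ka_k^2<\infty,\qquad\sum_k\frac{a_k}{\sqrt{N_k}}<\infty,$$

*then almost surely $\{x^k\}$ is bounded and $\operatorname{dist}(x^k,S)\to0$.*

For instance, one may take $a_k=1/k$ and $N_k=\lceil\log^3(k+1)\rceil$.

**Proof.** Use Sections 2 and 3 with $\omega=0$, so that $g=-\phi$ and $\beta=0$. For large $k$, the sequence $z^k=x^k$ satisfies (3.2), where $r^k$ is the error of the sample mean. Since $\mathbb E\|r^k\|^2\le C/N_k$, condition (3.5) holds almost surely. By Proposition 3.1, $\{x^k\}$ is bounded and $W_k$ converges. Lemma 3.1 then gives $x^{k+1}-x^k\to0$.

The functions $w$ and

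$$w_u(u,v)=\int_0^v\Big(1-\frac{u}{\sqrt{u^2+t^2}}\Big)dt$$

extend continuously to $u=0$. If $g(u,v)\ne0$, then $v\ne0$, and both $g$ and $w_u$ have the strict sign of $v$. Hence

$$\Gamma(x)=\sum_i(w_u\,g)(x_i,F_i(x))$$

is continuous and nonnegative on $\mathbb R^n_+$, and it vanishes only on $S$. The mean value theorem and uniform continuity on bounded sets give

$$\sum_iw(\hat u_i^k,v_i^k)=W_k-a_k\big[\Gamma(x^k)+o(1)+O(\|r^k\|)\big].$$

Here $W_k^+=W_{k+1}$, so (3.3) yields $W_{k+1}\le W_k-a_k[\Gamma(x^k)+o(1)]+C\varepsilon_k$. Since $\sum_ka_k=\infty$, we get $\liminf_k\Gamma(x^k)=0$, and some accumulation point $x^*$ lies in $S$.

Because $w(x_i^*,F_i(x^*))=0$ for all $i$, the limit of $W_k$ is zero. By Proposition 2.2(a), every accumulation point lies in $S$. ■

## 6 Sample Applications

In both examples $F$ is monotone but not strictly monotone, and (1.2) is run under Assumption 3.1(c) with $q>0$.

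**Example 6.1 Linear Programs with Noisy Costs and Requirements.** Consider $\min\{c^Tx:Ax\ge b,\ x\ge0\}$. Its optimality conditions form an instance of (1.1) with $F(x,y)=(c-A^Ty,\ Ax-b)$. Suppose that the primal and dual problems are strictly feasible. Suppose also that each iteration reveals a fresh unbiased observation of $(b,c)$, drawn from a fixed distribution with finite positive variance in every entry.

By Theorem 5.1, almost surely the iterates eventually satisfy $Ax^k>b$ and $A^Ty^k<c$ for the true, unobserved data, and

$$0<c^Tx^k-b^Ty^k\le\big(\tfrac12\bar\sigma^2+o(1)\big)k^{-q}.$$

They also converge to a deterministic optimal pair.

For $\min\{x_1+x_2:x_1+x_2\ge1,\ x\ge0\}$, every point of a segment is optimal and $\mathcal N=\emptyset$. If the two observed costs have variances $\sigma_1^2$ and $\sigma_2^2$, then from any positive starting point

$$x^k\to\frac{(\sigma_1^2,\ \sigma_2^2)}{\sigma_1^2+\sigma_2^2}\qquad\text{almost surely.}$$

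Between two equally cheap activities, the scheme favours the one whose cost is noisier.

**Example 6.2 Traffic Equilibrium.** As in [9, Example 6.1], let $x_r$ be the flow on route $r$, and let $\mathcal R_j$ be the nonempty set of routes for origin–destination pair $j$. Let $Q_j$ be the mean demand and $\pi_j$ the equilibrium cost of that pair. Suppose that the mean route costs $T(x)$ are positive, monotone and Lipschitz. Equilibrium is described by

$$0\le x_r\perp T_r(x)-\pi_j\ge0\quad(r\in\mathcal R_j),\qquad 0\le\pi_j\perp\sum_{r\in\mathcal R_j}x_r-Q_j\ge0 .$$

This problem is monotone. It is strictly feasible, as one sees by taking $\pi=0$ and $x$ large.

Suppose that costs and demands are observed with errors satisfying Assumption 3.1(b). By Theorem 5.1, almost surely the flows eventually cover every mean demand. Equilibrium route flows are often not unique, and each accumulation point is an equilibrium that uses every route used in any equilibrium.

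## 7 Conclusions

For strictly feasible, monotone and Lipschitz complementarity problems, the Robbins–Monro method can be applied to the Fischer–Burmeister equation even though that equation is not monotone. Under additive noise with finite positive variances, the bias of a single sample damps oscillations and makes the limit feasible. When the sample is slowly scaled down, the gap tends to zero, and for affine or strictly complementary problems the noise selects the limiting solution.

Three questions are left open. We do not know whether the whole sequence converges in Theorem 5.1 for nonlinear problems without strict complementarity. We have not shown that the restriction $q<1/4$ is necessary. Finally, our Lyapunov function is built coordinate by coordinate, so complementarity problems over other cones would need a different construction.

## 8 Appendix

**Proof of Proposition 2.1.** Put $T=v+\omega$ and $\rho=\sqrt{u^2+T^2}$, so that $g=u+v-\mathbb E\rho$. Continuity is clear, and the first bounds follow from $\max(u,T)\le\rho\le u+|T|$.

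(a) By dominated convergence, $(1-g_u,\ 1-g_v)=\mathbb E(u/\rho,\ T/\rho)$, and this vector is continuous for $u>0$. The ranges of $g_u$ and $g_v$ follow. A mean of unit vectors lies in the unit disc, so $(1-g_u)^2+(1-g_v)^2\le1$. This gives $g_u+g_v\ge2-\sqrt2>\frac12$ and $(1-g_v)^2\le2g_u$.

(b) We have $1-s\ge\frac12(1-s^2)$ for $|s|\le1$, and $1-s\le1-s^2$ for $0\le s\le1$. Hence

$$\frac{\min(1,T^2)}{2(1+u^2)}\le\frac{T^2}{2\rho^2}\le1-\frac u\rho\le\frac{T^2}{u^2+T^2},\qquad 1-\frac T\rho\ge\frac{u^2}{2(u^2+T^2)}.$$

Take expectations, and apply Jensen's inequality in the variable $T^2$, whose mean is $v^2+\sigma^2$.

(c) Suppose that $g(u,v)=0$. Then $u+v=\mathbb E\rho\le\sqrt{u^2+v^2+\sigma^2}$, so $2uv\le\sigma^2$. With the convention $0/0=0$, we also have

$$v=\mathbb E(\rho-u)=\mathbb E\frac{T^2}{\rho+u}\ge\mathbb E\frac{T^2}{2u+|T|}\ge\frac{\mathbb E\min(1,T^2)}{1+2u}\ge\frac{\kappa}{1+u}.$$

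If $u\to\infty$ on the zero set, then $v\to0$. So $uv=\mathbb E[T^2u/(\rho+u)]\to\sigma^2/2$ by dominated convergence.

For fixed $v>0$, the function $g(\cdot,v)$ is strictly increasing by (b). It is nonpositive at $0$ and tends to $v$ at infinity, so it has exactly one zero $\alpha(v)$. The function $\alpha$ is nonincreasing because $g$ is nondecreasing in $v$. It is continuous because it is locally bounded and has a closed graph.

(d) The function $t\mapsto g(u-t,v-t)$ has derivative at most $-\frac12$ on $(-\infty,u)$ and is nonpositive at $t=u$. It therefore has a zero $t\le u$ with $|t|\le2|g(u,v)|$. ■

**Proof of Proposition 2.2.** Write $\beta=\beta(u)$.

(a) For $t$ between $\beta$ and $v$, the value $g(u,t)$ has the sign of $v-\beta$, and

$$|g(u,v)|-2|v-t|\le|g(u,t)|\le|g(u,v)| .$$

Integrate the upper bound over the whole interval, and the lower bound over the part where $|v-t|\le|g(u,v)|/2$.

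(b) Put $G=-\phi$, $\rho_t=\sqrt{u^2+t^2}$ and $U(t)=\int_0^tG(u,s)\,ds$. Since $|G(u,s)|\le2|s|$, we have $U(t)\le t^2$.

We claim that $u(\rho_t-u)\le2U(t)$. For $t\ge0$, concavity of $G(u,\cdot)$ and $G(u,0)=0$ give

$$2U(t)\ge tG(u,t)=\frac{2ut^2}{u+t+\rho_t}\ge\frac{ut^2}{u+\rho_t}=u(\rho_t-u).$$

For $t<0$, the inequality $G(u,s)\le s$ gives $U(t)\ge t^2/2\ge u(\rho_t-u)$. This proves the claim. Therefore

$$u(v-g)=u\,\mathbb E(\rho_{v+\omega}-u)\le2\,\mathbb E\,U(v+\omega)=2\int_0^vg(u,t)\,dt+2\,\mathbb E\,U(\omega).$$

The last integral equals $w(u,v)-w(u,0)\le w(u,v)$, and $\mathbb E\,U(\omega)\le\sigma^2$.

(c) It suffices to show that $uw_u\le w+\sigma^2$, for then $(w+\sigma^2)/u$ is nonincreasing in $u$. If $v\le\beta$, then $w_u\le0$.

Let $v>\beta$, and write $t^-=\max(-t,0)$. Euler's identity gives $uG_u(u,t)=G(u,t)-tG_v(u,t)\le G(u,t)+2t^-$. Take expectations and integrate over $[\beta,v]\subset[0,\infty)$ to obtain

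$$uw_u\le w+2\int_0^\infty\mathbb E(t+\omega)^-dt=w+\mathbb E(\omega^-)^2\le w+\sigma^2 .$$

(d) Put $\tau^2=1+v^2+\sigma^2$. If $v>\beta$, then Proposition 2.1(b) applies on $[\beta,v]\subset[0,v]$ and gives

$$w_u\le\frac{\tau^2(v-\beta)}{u^2+\tau^2},\qquad w\ge\frac{u^2(v-\beta)^2}{4(u^2+\tau^2)} .$$

Hence $uw_u\le2\tau^2\sqrt w/\sqrt{1+u^2}$. This also holds for $v\le\beta$, where $w_u\le0$. Thus

$$\partial_u\sqrt{w}\le\frac{\tau^2}{u\sqrt{1+u^2}}\qquad\text{wherever }w>0 .$$

Integrate from $u$ to $\lambda u$, starting at the last zero of $w(\cdot,v)$ in this interval if there is one, and use $\log\lambda\le\lambda-1$.

(e) Put $d=g(u,v+r)$, and for $0\le s\le a$ let $u_s=u-sd$ and $\chi(s)=w(u_s,v)$. Since $d\le u$, we have $u_s\ge u/2$. Since $0\le g_u\le1$, the number $g(u_s,v+r)$ lies between $d/2$ and $d$. Note also that $m\le1/16$ and $\chi'(s)=-w_u(u_s,v)\,d$. Let $t=v+r-\beta(u_s)$.

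Suppose first that $|t|\ge2|r|$. Then $v-\beta(u_s)$ has the sign of $t$ and modulus at least $|t|/2$. Proposition 2.1(b) gives $g_u(u_s,\cdot)\ge8m$. So by part (a),

$$w_u(u_s,v)\,d\ge4m\,|t|\,|g(u_s,v+r)|\ge4m\,w(u_s,v+r).$$

By part (a) again,

$$\chi(s)\le w(u_s,v+r)+|r|\,|g(u_s,v+r)|+r^2\le2w(u_s,v+r)+2r^2 .$$

Hence $\chi'(s)\le-2m\chi(s)+4mr^2$.

Suppose next that $|t|<2|r|$. Then $|v-\beta(u_s)|\le3|r|$, so $|w_u(u_s,v)|\le3|r|$ and $\chi(s)\le9r^2$. Also $|d|\le2|g(u_s,v+r)|\le8|r|$. Hence $\chi'(s)\le24r^2\le-2m\chi(s)+26r^2$.

In both cases $\chi'\le-2m\chi+26r^2$. Therefore

$$\chi(a)\le e^{-2ma}\chi(0)+26ar^2\le(1-am)\chi(0)+26ar^2. \qquad ■$$
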